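# Best-of-Three-Worlds Linear Bandits When the World Changes: Regret Bounds Add in Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that logarithmic regret in linear bandits survives changes of the optimal action. Suppose that an oblivious environment consists of consecutive segments, each stochastic, corrupted or adversarial. Let $\Phi_j$ be the variance-adaptive best-of-three-worlds bound for segment $j$ alone. We give an algorithm that knows nothing about the segments and has regret $\tilde O\big((\sum_j\Phi_j^2)^{1/2}\big)$ against the best fixed action. For $S$ stochastic segments with unique optimal actions, gap $\Delta$ and noise variance $\sigma^2$, this is about $(\sigma^2/\Delta+1)\sqrt S\log T$, omitting factors in the dimension. Earlier bounds grow as $\sqrt T$ already for $S=2$. We prove that $\sqrt S$ is optimal and that both hypotheses are needed. If the changes may react to the player, the optimal dependence on $S$ is linear, and the same algorithm attains it. If optimal actions may be tied, the optimal regret with three segments is $\tilde\Theta(T^{1/4})$. The algorithm uses scaled-up sampling to isolate a part of its play that is suboptimal whichever action is best, and earns negative regret on that part.

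## 1 Introduction

In a linear bandit problem, a player selects in round $t$ an action $a_t$ from a set $\mathcal A\subseteq\mathbb R^d$. The player sees only the loss $f_t(a_t)\in[-1,1]$, a noisy value of $\langle\ell_t,a_t\rangle$. The goal is to keep the regret small:
$$R_T=\max_{a\in\mathcal A}R_T(a),\qquad R_T(a)=\mathbf E\Big[\sum_{t=1}^T f_t(a_t)-\sum_{t=1}^Tf_t(a)\Big].$$

Best-of-three-worlds algorithms have regret $\tilde O(\sqrt T)$ against an adversary and (poly)logarithmic regret in a stochastic environment, and they tolerate corruption of the latter (Lee et al., 2021; Dann et al., 2023). Ito and Takemura (2023) added a second level of adaptivity. Up to factors in $d$, their algorithm has regret $(\sigma^2/\Delta+1)\log T$ if losses are noisy but stationary. It has regret $\tilde O(\sqrt S)$ if losses are noiseless but change $S$ times.

These two guarantees do not combine. Take constant noise and a constant gap, and let the optimal action change once, in round $T/2$. Both the corruption level and the total variance are then of order $T$, so all of their bounds are at least $\sqrt T$. The self-bounding technique behind these results (Wei and Luo, 2018; Zimmert and Seldin, 2021) needs a single action that is optimal in most rounds.

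Detecting the changes is not an option either. An algorithm with logarithmic regret in stationary environments must miss some changes that last $\Omega(T/\log T)$ rounds (Garivier and Moulines, 2011). We ask whether $R_T$ can nevertheless stay logarithmic.

### 1.1 Contribution of this work

It can, and we determine the dependence on the number of segments.

**Theorem 1 (informal).** *Suppose that $\ell_t$ is constant on each of $S$ segments, that each segment has a unique optimal action with gap at least $\Delta$, and that the noise variance is at most $\sigma^2$. Let $\vartheta=O(d)$ be the parameter of a self-concordant barrier, and put*
$$\mathcal R=\Big(\frac{d\sigma^2}{\Delta}+1\Big)d\vartheta\log T,\qquad \rho=\log^3\Big(e+\frac{d\sigma^2}\Delta\Big).$$
*The algorithm of Section 3 has regret $O(\rho\mathcal R\sqrt S)$ if the environment is oblivious, and $O(\rho\mathcal RS)$ if it is adaptive. In every environment its regret is $O(d\sqrt{\vartheta T\log T})$. It does not need to know $S$, $\Delta$ or $\sigma$.*

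The general statement, Theorem 3, allows each segment to be of any of the three types. It says that their regret bounds add in squares.

**Table 1.** Bounds on $R_T$ for $S$ stochastic segments and large $T$, omitting $\rho$ and factors in $d$. In the last row $S\ge3$, $\Delta$ and $\sigma$ are constants, and the upper bound uses a separate algorithm.

| Environment | Ito and Takemura (2023) | This work: upper | This work: lower |
|---|---|---|---|
| Oblivious, unique optima | $\sqrt{(\sigma^2T+S)\log T}$ | $(\frac{\sigma^2}\Delta+1)\sqrt S\log T$ | $\frac{\sigma^2}\Delta\sqrt S$ |
| Adaptive, unique optima | $\sqrt{(\sigma^2T+S)\log T}$ | $(\frac{\sigma^2}\Delta+1)S\log T$ | $\frac{\sigma^2}\Delta S$ |
| Oblivious, ties allowed | $\sqrt{T\log T}$ | $T^{1/4}\log T$ | $T^{1/4}/\sqrt{\log T}$ |

The last row contrasts with stationary multi-armed bandits, where uniqueness of the optimal arm can be dispensed with (Ito, 2021; Jin et al., 2023).

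Our starting point is the *scaled-up sampling* of Ito and Takemura. It explores in round $t$ only with some probability $r_t$. Its regret is of order $\sqrt{G_T}$, where $G_T$ is the squared prediction error accumulated while exploring. We treat $G_t$ as a clock.

The new observation is that the player's mean action contains, with weight $r_t/2$, a computable point $y_t$ that is $\Delta/4$-suboptimal *whichever action is currently optimal*. We offer these rounds to short-lived learners, called *trials*, which are started at random on all scales of the clock. The trials never cost more than order $\sqrt{G_T}$. Whenever the clock advances far enough within one segment, they earn back more than that advance has cost. Only a bounded amount of clock time per segment goes unpaid, and the regret is the square root of the total.

### 1.2 Limitation of this work and future work

The bounds hold in expectation and compare with a fixed action. Our leading dimension factor is $d^2\vartheta$, as in Ito and Takemura (2023). Our lower bounds have the factor $d$, and $d^2$ is attainable for one segment with constant noise (Dann et al., 2023). We do not know whether $\log T$ must multiply $\sqrt S$. The algorithm for ties needs to know $S$ and $\Delta$, and we prove no adversarial guarantee for it.

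## 2 Preliminary

### 2.1 Problem setup

Let $T\ge3$. The set $\mathcal A$ is compact and lies in the Euclidean unit ball $\mathbb B$, and $\mathcal X=\mathrm{conv}(\mathcal A)$ has nonempty interior. To *play a point* $x\in\mathcal X$ means to draw an action from a distribution on $\mathcal A$ with mean $x$.

Let $\mathcal F_{t-1}$ contain the first $t-1$ rounds and the environment's choice of the law of $f_t:\mathcal A\to[-1,1]$. Given $\mathcal F_{t-1}$, the function $f_t$ is independent of the player's new random choices, and
$$\mathbf E[f_t(a)\mid\mathcal F_{t-1}]=\langle\ell_t,a\rangle+\xi_t,\qquad \ell_t\in\mathbb B,\ \xi_t\in\mathbb R .$$
The environment is *oblivious* if $f_1,\dots,f_T$ are independent of each other and of the player's randomness. Their laws are arbitrary, so deterministic sequences are included.

The *margin* of an action is
$$\gamma_t(a)=\inf_{a'\in\mathcal A\setminus\{a\}}\langle\ell_t,a'-a\rangle .$$
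It is the gap if $a$ is optimal, and it is negative if $a$ is suboptimal.

**Definition 1.** A *segmentation* consists of a partition of $[T]$ into intervals $I_1,\dots,I_S$, an action $a_j^*$ and a number $\lambda_j\ge0$ for each $j$, and vectors $u_t\in\mathbb B$. The index $j$ with $t\in I_j$, together with $a_j^*$, $\lambda_j$ and $u_t$, must be $\mathcal F_{t-1}$-measurable. For $t\in I_j$ put
$$v_t=\sup_{a\in\mathcal A}\mathbf E\big[(f_t(a)-\langle u_t,a\rangle)^2\mid\mathcal F_{t-1}\big],\qquad c_t=\big[v_t-\lambda_j\gamma_t(a_j^*)\big]_+ .$$
For an interval $I$ put
$$P(I)=\sum_{t,t+1\in I}\|u_{t+1}-u_t\|_2,\qquad C(I)=P(I)+\sum_{t\in I}c_t .$$
With $\alpha=d\sqrt{\vartheta\log T}$, define
$$\mathcal R_j=(d\lambda_j+1)d\vartheta\log T,\qquad \Phi_j=\mathcal R_j+\alpha\sqrt{C(I_j)},\qquad\rho_j=\log^3(e+d\lambda_j).$$

Segmentations appear only in the analysis. The single expression $\Phi_j$ covers the three regimes, as follows. Here $\sigma^2$ bounds the conditional second moment of $f_t(a)-\langle\ell_t,a\rangle$.

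**Stochastic regime.** If $\ell_t=\ell^*$ has gap $\Delta$, take $u_t=\ell^*$ and $\lambda_j=\sigma^2/\Delta$. Then $C(I_j)=0$.

**Adversarial regime.** Take $\lambda_j=0$. The choice $u_t=0$ gives $C(I_j)\le|I_j|$. Without noise, the best constant $u_t$ bounds $C(I_j)$ by the quadratic variation, and $u_t=\ell_t$ bounds it by the path-length.

**Stochastic regime with corruption.** If $\sum_{t\in I_j}\|\ell_t-\ell^*\|_2\le C_0$ for some $\ell^*\in\mathbb B$ with gap $\Delta$, take $u_t=\ell^*$ and $\lambda_j=2\sigma^2/\Delta$. Margins are 2-Lipschitz in $\ell_t$, so $C(I_j)\le(4+2\lambda_j)C_0$.

### 2.2 Self-concordant barriers

Let $\psi$ be a $\vartheta$-self-concordant barrier for a convex body $\mathcal K$, with Bregman divergence $D_\psi$. Write $\|h\|_x^2=h^\top\nabla^2\psi(x)h$, and let $\|\cdot\|_x^*$ be the dual norm.

**Lemma 1** (Nesterov and Nemirovskii, 1994, Chapter 2). *Let $x\in\mathrm{int}\,\mathcal K$ and $y\in\mathcal K$. Then*

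- *(a) $x+h\in\mathcal K$ whenever $\|h\|_x\le1$;*
- *(b) $\psi\big((1-\frac1T)y+\frac1Tx\big)\le\psi(x)+\vartheta\log T$;*
- *(c) $\langle\nabla\psi(x),y-x\rangle\le\vartheta$.*

We use a barrier $\psi$ for $\mathcal X$ with minimum zero, and a barrier $\tilde\psi$ for the pyramid
$$\tilde{\mathcal X}=\{(sx,s):x\in\mathcal X,\ 0\le s\le1\}\subseteq\mathbb R^{d+1}.$$
Let $\vartheta\ge1$ bound both parameters. One can always take $\vartheta=d+1$ (Lee and Yue, 2021).

### 2.3 Optimistic online learning

The next lemma combines the usual inequalities for optimistic follow-the-regularized-leader (Ito and Takemura, 2023, Lemma 1) and optimistic mirror descent (Rakhlin and Sridharan, 2013; Wei and Luo, 2018) with the stability bound of Ito and Takemura (2023, Lemma 4).

**Lemma 2.** *(a) Let $\beta_t$ be nondecreasing, and let $x_t$ minimize $\langle m_t+\sum_{s<t}\hat\ell_s,x\rangle+\beta_t\psi(x)$. If $\|\hat\ell_t-m_t\|^*_{x_t}\le\beta_t/3$ for all $t$, then every interior point $x$ satisfies*
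$$\sum_t\langle\hat\ell_t,x_t-x\rangle\le\beta_{T+1}\psi(x)+\sum_t\frac2{\beta_t}\|\hat\ell_t-m_t\|_{x_t}^{*2}.$$

*(b) Let $\Omega\subseteq\tilde{\mathcal X}$ be closed and convex, and let $w',u\in\Omega\cap\mathrm{int}\,\tilde{\mathcal X}$. Let $w$ and $w''$ minimize $\langle m,\cdot\rangle+\beta D_{\tilde\psi}(\cdot,w')$ and $\langle\hat\ell,\cdot\rangle+\beta D_{\tilde\psi}(\cdot,w')$ over $\Omega$, respectively. If $\|\hat\ell-m\|_w^*\le\beta/3$, then*
$$\langle\hat\ell,w-u\rangle\le\beta D_{\tilde\psi}(u,w')-\beta D_{\tilde\psi}(u,w'')+\frac2\beta\|\hat\ell-m\|_w^{*2}.$$

A *predictor* is a vector $m\in\mathbb B$, initially zero. Its *residual* in round $t$ is $\delta_t=f_t(a_t)-\langle m,a_t\rangle\in[-2,2]$. To update it is to project $m+\delta_ta_t/2$ onto $\mathbb B$. We need an interval form of the tracking bound of Herbster and Warmuth (2001).

**Lemma 3.** *Let $N$ be the set of rounds of an interval $I$ in which a predictor is updated. Then*
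$$\sum_{t\in N}\delta_t^2\le2\sum_{t\in N}(f_t(a_t)-\langle u_t,a_t\rangle)^2+16+16P(I).$$

*Proof.* Put $\bar\delta_t=f_t(a_t)-\langle u_t,a_t\rangle$. An update increases $\|m-u_t\|_2^2$ by at most
$$\delta_t(\bar\delta_t-\delta_t)+\delta_t^2/4\le\bar\delta_t^2/2-\delta_t^2/4 .$$
Replacing $u_t$ by $u_{t+1}$ increases it by at most $4\|u_{t+1}-u_t\|_2$. It always lies in $[0,4]$. Summing gives the claim. ∎

## 3 Algorithm

The algorithm consists of a main learner and a random collection of trials. Each has its own predictor and uses only its own feedback.

**Main learner.** Let $m_t$ be its predictor. Let $G_t$ be the sum of its squared residuals up to round $t$, with $G_0=0$. Compute $x_t$ as in Lemma 2(a), with
$$\beta_t=12d+2d\sqrt{G_{t-1}/(\vartheta\log T)} .$$
Put $H_t=\nabla^2\psi(x_t)$ and $\mathcal E_t=\{x_t\pm H_t^{-1/2}e_h:h\in[d]\}\subseteq\mathcal X$, where $e_h$ is the $h$-th basis vector.

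**Reference point.** Write $x_t$ as a convex combination of distinct actions, in any way. Let $z_t$ be an action of largest weight. Let $r_t\in(0,1]$ be the smallest $r$ such that $z_t+(x-z_t)/r\in\mathcal X$ for all $x\in\mathcal E_t$. Define
$$x_t'=z_t+\frac{x_t-z_t}{r_t},\qquad y_t=\frac{x_t+x_t'}2 .$$

**Three types of rounds.** The type of round $t$ is drawn at random.

- *Exploration, with probability $r_t/2$.* Draw $\zeta$ uniformly from $\{\pm e_h:h\in[d]\}$ and play $x_t'+r_t^{-1}H_t^{-1/2}\zeta$. Set $\hat\ell_t=m_t+2d\,\delta_tH_t^{1/2}\zeta$ and $G_t=G_{t-1}+\delta_t^2$, and update the predictor.
- *Offer, with probability $r_t/2$.* Play $y_t$, unless a trial takes the round.
- *Idle, with probability $1-r_t$.* Play $(3z_t+x_t)/4$.

In the last two cases $\hat\ell_t=m_t$ and $G_t=G_{t-1}$. Without trials, the mean action is
$$\frac{r_t}2x_t'+\frac{r_t}2y_t+(1-r_t)\frac{3z_t+x_t}4=x_t. \tag{1}$$

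**Schedule of trials.** For each level $i\ge1$ put
$$q_i=\frac1{2i^3},\qquad b_i=18\cdot4^i\,\vartheta\log T,\qquad B_i=\frac{b_i}{q_i}.$$
For $k\ge1$, the *block* $J=(i,k)$ is the interval of rounds $t$ with $kB_i\le G_{t-1}<(k+1)B_i$.

When a block $J$ begins, draw $s_J\sim\mathrm{Bernoulli}(p_J)$ with $p_J=k^{-1/2}$. If $s_J=1$, start a trial. It stops when its squared residuals sum to at least $b_i$, or when $J$ ends.

Each offer goes to level $i$ with probability $q_i$, and to no level with the remaining probability. A trial running at that level takes the round.

**A trial of level $i$.** A point $w=(x,s)\in\tilde{\mathcal X}$ stands for $y_t+\Lambda_tw\in\mathcal X$, where $\Lambda_tw=x-sy_t$. In particular, the apex $0$ stands for the moving point $y_t$. Put
$$\Omega=\{(x,s)\in\tilde{\mathcal X}:s\le1/2\},\qquad\beta=(d+1)\sqrt{b_i/(\vartheta\log T)} .$$
The trial starts with $w'=\arg\min_\Omega\tilde\psi$ and a fresh predictor $m$. In each round that it takes, it does the following.

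1. Compute the minimizer $w$ of $\langle\Lambda_t^\top m,\cdot\rangle+\beta D_{\tilde\psi}(\cdot,w')$ over $\Omega$, and put $H=\nabla^2\tilde\psi(w)$.
2. Draw $\zeta$ uniformly from $\{\pm e_h:h\in[d+1]\}$ and play $y_t+\Lambda_t(w+H^{-1/2}\zeta)$.
3. Set $\hat\ell=\Lambda_t^\top m+(d+1)\delta_tH^{1/2}\zeta$. Replace $w'$ by the minimizer of $\langle\hat\ell,\cdot\rangle+\beta D_{\tilde\psi}(\cdot,w')$ over $\Omega$, and update $m$.

The constraint $s\le1/2$ keeps the trial close enough to the apex to retain its gains after a change.

**Computational complexity.** At most $O(\log T)$ trials are stored. Each round needs convex minimizations, line searches in $\mathcal X$ and Carathéodory decompositions. Our rule for $z_t$ avoids the search over $\mathcal A$ in the algorithm of Ito and Takemura.

## 4 Analysis

### 4.1 Regret bounds

Except in Theorem 6, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. The first theorem says that the trials do no harm in the classical regimes.

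**Theorem 2 (One segment).** *In any environment, and for any segmentation with $S=1$ and deterministic $a_1^*$ and $\lambda_1$,*
$$R_T=O\big(\mathcal R_1+\alpha\sqrt{\mathbf E\,C([T])}\big).$$
*If all losses are nonnegative, then also $R_T=O(\alpha\sqrt{L^*}+\alpha^2)$, where $L^*=\min_a\mathbf E\sum_tf_t(a)$.*

**Theorem 3 (Oblivious environments).** *In an oblivious environment, every deterministic segmentation satisfies*
$$R_T=O\Bigg(\sqrt{\sum_{j=1}^S\rho_j^2\Phi_j^2}\Bigg).$$

**Theorem 4 (Adaptive environments).** *In any environment, every segmentation with $C(I_j)=0$ for all $j$ satisfies*
$$R_T=O\Big(\mathbf E\sum_{j=1}^S\rho_j\mathcal R_j\Big).$$

Theorem 1 follows from the choices in Section 2.1.

**Remark 1.** Theorem 3 needs no stationarity. In this remark $\tilde O$ hides logarithms and factors in $d$.

Suppose that every round has gap at least $\Delta$ and that the *identity* of the optimal action changes $S-1$ times. Taking $u_t=0$ and $\lambda_j=1/\Delta$ gives $R_T=\tilde O(\sqrt S/\Delta)$, however the losses vary otherwise.

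For gradual drift, let $P$ be the path-length of $(\ell_t)$. For $\varepsilon\in(0,1]$, let $N_\varepsilon$ count the rounds in which no action has margin $\varepsilon$ or more. Cut $[T]$ into at most $1+4P/\varepsilon$ intervals of path-length at most $\varepsilon/4$. Each interval either consists of such rounds or has an action with margin at least $\varepsilon/2$ throughout. Taking $u_t=\ell_t$ and $\lambda_j\in\{0,2\sigma^2/\varepsilon\}$ gives
$$R_T=\tilde O\Big(\sigma\sqrt{N_\varepsilon}+(\sigma^2/\varepsilon+1)\sqrt{1+P/\varepsilon}\Big).$$

In the next two theorems, a *stochastic segment* has constant $\ell_t$ and $\xi_t=0$.

**Theorem 5 (Lower bounds).** *Let $d\ge4$, $S\ge2$, $\sigma\in(0,1]$, $0<\Delta\le\sigma/(80\sqrt d)$ and $\mathcal A=\{0,e_1,\dots,e_d\}$. Consider environments with noise variance at most $\sigma^2$ and at most $S$ stochastic segments, each with a unique optimal action and gap at least $\Delta$. For every algorithm:*

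- *(a) if $T\ge Sd\sigma^2/\Delta^2$, some oblivious environment forces $R_T=\Omega(d\sigma^2\sqrt S/\Delta)$;*
- *(b) if $T\ge S^2d\sigma^2/\Delta^2$, some adaptive environment forces $R_T=\Omega(d\sigma^2S/\Delta)$.*

**Theorem 6 (Ties).** *Consider oblivious environments with at most $S$ stochastic segments, in each of which every action is optimal or at least $\Delta$-suboptimal.*

- *(a) For $\mathcal A=\{0,e_1,e_2\}$, $S=3$ and $\Delta=1/8$, every algorithm has worst-case regret $\Omega(T^{1/4}/\sqrt{\log T})$.*
- *(b) For any fixed finite $\mathcal A$, $S$ and $\Delta$, some algorithm has regret $O(T^{1/4}\log T)$.*

Theorems 5 and 6 are proved in Appendices C and D.

### 4.2 Proof of the upper bounds

The four lemmas of this section are proved in Appendix B. The first bounds the regret of the main learner by its clock.

**Lemma 4.** *For every $a\in\mathcal A$,*
$$\mathbf E\sum_t\langle\ell_t,x_t-a\rangle\le10\alpha\,\mathbf E\sqrt{G_T}+14d\vartheta\log T .$$

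The second expresses that $y_t$ is suboptimal whichever action is best.

**Lemma 5.** *For $t\in I_j$,*
$$4\lambda_j\langle\ell_t,y_t-a_j^*\rangle\ge v_t-4c_t,\qquad 2\lambda_j\langle\ell_t,x_t-a_j^*\rangle\ge r_tv_t-2c_t .$$

Let $J=(i,k)$ be a block that begins in $I_j$, and put $J'=J\cap I_j$. Call $J$ *unfinished* if $G_t<(k+1)B_i$ in the last round $t$ of $J'$. Let $N_J$ be the set of rounds taken by its trial, which is empty if $s_J=0$, and put
$$Y_J=\sum_{t\in N_J}\langle\ell_t,a_t-y_t\rangle .$$
Write $\mathbf E_J$ for expectation given the history before $J$ and the event $s_J=1$.

**Lemma 6.** *For any $\mu\in[0,1]$ determined before $J$ begins,*
$$\mathbf E_JY_J\le12\alpha\sqrt{b_i}-\frac\mu2\,\mathbf E_J\sum_{t\in N_J\cap J'}\langle\ell_t,y_t-a_j^*\rangle .$$

**Lemma 7.** *Put $W_J=\frac{B_i}4\mathbf 1\{J\text{ is unfinished}\}+\frac8{q_i}C(J')$. Then*
$$\mathbf E_J\sum_{t\in N_J\cap J'}(v_t-4c_t)\ge q_i\Big(\frac{B_i}8-\mathbf E_JW_J\Big).$$

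By (1),
$$R_T(a)=\mathbf E\sum_t\langle\ell_t,x_t-a\rangle+\mathbf E\sum_JY_J . \tag{2}$$
A nonempty block has $k\le G_T/B_i$, and $\sum_i\sqrt{q_i}\le2$. Summing over nonempty blocks therefore gives
$$\sum_Jp_J\cdot12\alpha\sqrt{b_i}\le24\alpha\sum_i\sqrt{b_iG_T/B_i}\le48\alpha\sqrt{G_T}. \tag{3}$$

**Proof of Theorem 2.** Lemma 4, Lemma 6 with $\mu=0$, (2) and (3) give
$$R_T\le58\alpha X+14d\vartheta\log T,\qquad X=\sqrt{\mathbf EG_T}.$$
Apply Lemma 3, then the second inequality of Lemma 5, and then Lemma 4:
$$X^2\le\mathbf E\sum_tr_tv_t+16+16\,\mathbf EP([T])\le2\lambda_1(10\alpha X+14d\vartheta\log T)+16+16\,\mathbf EC([T]).$$
Solving for $X$ gives $\alpha X=O(\mathcal R_1+\alpha\sqrt{\mathbf EC([T])})$.

For nonnegative losses, Lemma 3 with $u_t=0$ gives $X^2\le2(L^*+R_T)+16$. Solving for $R_T$ proves the second claim. ∎

**Proof of Theorems 3 and 4.**

*Step 1: one level for each segment.* Let $M=256$. Let $i_j$ be the smallest $i$ with
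$$\sqrt{q_ib_i}\ge8M\alpha\lambda_j,$$
and write $B_{(j)}=B_{i_j}$ and $q_{(j)}=q_{i_j}$. Since $\sqrt{q_ib_i}=3\cdot2^ii^{-3/2}\sqrt{\vartheta\log T}$, we have $i_j=O(\log(e+d\lambda_j))$. Minimality also gives $\sqrt{q_{i_j}b_{i_j}}=O(\sqrt{\vartheta\log T}+\alpha\lambda_j)$. Hence
$$1/q_{(j)}=O(\rho_j),\qquad\alpha\sqrt{B_{(j)}}=O(\rho_j\mathcal R_j). \tag{4}$$
Call a block *relevant* if it begins in some $I_j$ and has level $i_j$. Each segment has at most one unfinished relevant block.

*Step 2: the gain from a relevant block.* Fix a number $h\ge0$. For a relevant block $J=(i,k)$ that begins in $I_j$, put
$$\omega_J=\frac1{\sqrt{kB_i+h}},\qquad\kappa_J=\frac{M\alpha\omega_J}{p_Jq_i}\le\frac{M\alpha}{\sqrt{q_ib_i}} .$$
Then $\mu=8\lambda_j\kappa_J\le1$. With this $\mu$, Lemmas 6, 5 and 7 give
$$p_J\mathbf E_JY_J\le12p_J\alpha\sqrt{b_i}-M\alpha\omega_J\Big(\frac{B_i}8-\mathbf E_JW_J\Big). \tag{5}$$
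For every other block we use Lemma 6 with $\mu=0$.

*Step 3: relevant blocks cover most of the clock.* Let $I_j=[t_1,t_2]$ and $g\in[G_{t_1-1}+B_{(j)},G_{t_2-1}]$. The clock moves by at most 4 per round, so the block $(i_j,\lfloor g/B_{(j)}\rfloor)$ is nonempty and begins in $I_j$.

Thus the ranges $[kB_i,(k+1)B_i)$ of the relevant blocks cover $[0,G_T]$, except for a set of measure at most $\sum_j(B_{(j)}+4)\le2\sum_jB_{(j)}$. Moreover, $\omega_JB_i$ is at least the integral of $(g+h)^{-1/2}$ over the range of $J$. Therefore
$$\sum_{J\text{ relevant}}\omega_JB_i\ge2\sqrt{G_T}-2\sqrt h-2\sqrt{2\textstyle\sum_jB_{(j)}}. \tag{6}$$

*Step 4: the clock cancels.* Combine Lemma 4, (2), (3), (5) and (6). The coefficient of $\alpha\mathbf E\sqrt{G_T}$ is $10+48-M/4<0$, so this term can be dropped. What remains is
$$R_T\le14d\vartheta\log T+64\alpha\Big(\sqrt h+\mathbf E\sqrt{2\textstyle\sum_jB_{(j)}}\Big)+M\alpha\,\mathbf E\sum_{J\text{ relevant}}\frac{s_J}{p_J}\omega_JW_J . \tag{7}$$

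*Step 5: oblivious environments.* Take
$$h=\sum_j\Big(B_{(j)}+\frac{C(I_j)}{q_{(j)}}\Big).$$
The sequence $(G_t)$ is a function of the losses and of the main learner's own random choices. It is therefore independent of the coins $s_J$, which we may think of as drawn in advance. It determines which blocks are relevant and all the $W_J$.

Hence each $s_J/p_J$ in (7) can be replaced by 1. Since $\omega_J\le h^{-1/2}$ and the relevant blocks satisfy $\sum_JW_J\le8h$, we obtain $R_T=O(d\vartheta\log T+\alpha\sqrt h)$. By (4), this proves Theorem 3.

*Step 6: adaptive environments.* Take $h=0$, so that $s_J\omega_J/p_J\le B_i^{-1/2}$. As $C(I_j)=0$, only unfinished blocks contribute to the last sum in (7). That sum is at most $\frac14\sum_j\sqrt{B_{(j)}}$. By (4), this proves Theorem 4. ∎

## A Related Work

**Best-of-both-worlds algorithms.** This line of work began with Bubeck and Slivkins (2012). For linear bandits, Lee et al. (2021) and Zhao and Tan (2026) study instance-optimal constants, and Dann et al. (2023) give a general reduction. The stochastically constrained regime (Wei and Luo, 2018; Zimmert and Seldin, 2021) lets the means vary but fixes the optimal action. The adversarial regime with a gap (Seldin and Slivkins, 2014) requires one action to keep a cumulative lead. We know of no earlier logarithmic bound for a best-of-both-worlds algorithm that allows the optimal action to change at arbitrary times under noise.

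**Nonstationary bandits.** Auer et al. (2019) and Wei and Luo (2021) bound the dynamic regret, and hence $R_T$, by $\tilde O(\sqrt{ST})$. Qian and Wei (2026) obtain the optimal static and dynamic rates together for deterministic losses.

**Sources of the techniques.** The main learner is SCRiBLe (Abernethy et al., 2008) with the sampling scheme, learning rate and predictor of Ito and Takemura (2023), up to constants and the choice of $z_t$. The case $z_t=a_j^*$ of Lemma 5 follows their Lemma 7.

Random schedules on many scales are used for change detection by Auer et al. (2019) and Wei and Luo (2021). Our schedule runs on the exploration clock, performs no tests and never restarts the main learner. Negative regret is exploited by Auer and Chiang (2016) and Bubeck et al. (2019). Dann et al. (2023) add a coordinate to represent a distinguished action.

## B Proofs of Lemmas 4–7

**Proof of Lemma 4.** In an exploration round, the mean of $\delta_t$ given $\zeta$ is $r_t^{-1}\langle\ell_t-m_t,H_t^{-1/2}\zeta\rangle$ plus a term that does not depend on $\zeta$. Since $\mathbf E\zeta=0$ and $\mathbf E\zeta\zeta^\top=I/d$, we get $\mathbf E[\hat\ell_t\mid\mathcal F_{t-1}]=\ell_t$. Also
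$$\|\hat\ell_t-m_t\|_{x_t}^{*2}=4d^2(G_t-G_{t-1})\le(\beta_t/3)^2,\qquad\beta_t\ge2d\sqrt{G_t/(\vartheta\log T)} .$$
The last sum in Lemma 2(a) is thus at most $4\alpha\sum_t(G_t-G_{t-1})/\sqrt{G_t}\le8\alpha\sqrt{G_T}$.

Use the comparator $(1-1/T)a+x_0/T$, where $x_0$ minimizes $\psi$. By Lemma 1(b), the penalty term is at most $12d\vartheta\log T+2\alpha\sqrt{G_T}$. Replacing this comparator by $a$ costs at most 2. ∎

**Proof of Lemma 5.** Write $a=a_j^*$, $\lambda=\lambda_j$, $\gamma=\gamma_t(a)$ and $F(x)=\langle\ell_t,x-a\rangle$. If a convex decomposition of $x$ gives weight $p$ to $a$, then $F(x)\ge(1-p)\gamma$.

If $\gamma<0$, then $\lambda F\ge\lambda\gamma=v_t-c_t$ on $\mathcal X$, and both claims follow.

Now let $\gamma\ge0$, so that $F\ge0$ on $\mathcal X$.

- If $z_t\ne a$, the decomposition that defined $z_t$ gives $a$ weight at most $1/2$. So $F(x_t)\ge\gamma/2$.
- If $z_t=a$, consider the $2d$ points $x_t'\pm r_t^{-1}H_t^{-1/2}e_h$. If each had a decomposition with positive weight on $a$, then $r_t$ could be decreased. So one of them has $F\ge\gamma$. Its reflection in $x_t'$ has $F\ge0$. Hence $F(x_t')\ge\gamma/2$, and $F(x_t)=r_tF(x_t')\ge r_t\gamma/2$.

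In both cases $F(y_t)\ge\gamma/4$ and $F(x_t)\ge r_t\gamma/2$. The claims follow from $\lambda\gamma\ge v_t-c_t$. ∎

**Proof of Lemma 6.** Let $w_t$ be the trial's iterate in round $t\in N_J$. Condition on the past and on the trial taking the round. Then $a_t-y_t$ has mean $\Lambda_tw_t$. As in Lemma 4, $\hat\ell$ has mean $\Lambda_t^\top\ell_t$. Also
$$\|\hat\ell-\Lambda_t^\top m\|_{w_t}^*=(d+1)|\delta_t|\le\beta/3 .$$

We apply Lemma 2(b) with one comparator during $J'$ and another afterwards. Let $w^0$ be the initial value of $w'$, and let $w^1$ be its value at the end of $J'$. Put
$$u^0=\Big(1-\frac1T\Big)\frac\mu2(a_j^*,1)+\frac{w^0}T,\qquad u^1=\frac{w^1}T .$$
Both lie in $\Omega\cap\mathrm{int}\,\tilde{\mathcal X}$, and the comparator used in round $t$ is $\mathcal F_{t-1}$-measurable.

Since $w^0$ minimizes $\tilde\psi$ on $\Omega$, Lemma 1(b) gives $D_{\tilde\psi}(u^0,w^0)\le\vartheta\log T$. Since $w^1\in\Omega$, we have $2w^1\in\tilde{\mathcal X}$. Lemma 1(b) with $y=0$ and Lemma 1(c) with $y=2w^1$ give
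$$D_{\tilde\psi}(u^1,w^1)=\tilde\psi(w^1/T)-\tilde\psi(w^1)+\Big(1-\frac1T\Big)\langle\nabla\tilde\psi(w^1),w^1\rangle\le2\vartheta\log T .$$

On $\Omega$ we have $|\langle\ell_t,\Lambda_tw\rangle|\le1$. So, up to $2/T$ per round, $u^0$ has loss $\frac\mu2\langle\ell_t,a_j^*-y_t\rangle$ and $u^1$ has loss zero. The squared residuals sum to at most $b_i+4$. The claim now follows from
$$3\beta\vartheta\log T+\frac{2(d+1)^2(b_i+4)}\beta+2\le12\alpha\sqrt{b_i}.\qquad∎$$

**Proof of Lemma 7.** We drop the index $i$. Let $L\subseteq J'$ be the interval of rounds at whose start the trial is still running. Whether $t\in L$ is known before the type of round $t$ is drawn. Put
$$V=\mathbf E_J\sum_{t\in N_J\cap J'}v_t=q\,\mathbf E_J\sum_{t\in L}\frac{r_tv_t}2 .$$
Let $U$ and $U'$ be the sums over $L$ of the squared residuals of the trial and of the main learner, respectively. Lemma 3 gives
$$\mathbf E_JU\le2V+16+16\,\mathbf E_JP(J'),\qquad\mathbf E_JU'\le2V/q+16+16\,\mathbf E_JP(J').$$

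Suppose that $J$ is not unfinished. Either $U\ge b$, or the trial runs throughout $J'$ and $U'\ge B-4$. In both cases $U+qU'\ge b-4$. Therefore
$$b-4-b\,\mathbf P_J(J\text{ is unfinished})\le4V+32+32\,\mathbf E_JP(J').$$
As $b\ge72$, it follows that
$$V\ge\frac b8-\frac b4\mathbf P_J(J\text{ is unfinished})-8\,\mathbf E_JP(J').$$
Subtract $4\,\mathbf E_J\sum_{t\in J'}c_t$ and use $b=qB$. ∎

## C Proof of Theorem 5

Switching at random between two actions would let the player profit from the correlation within each segment. We therefore supply the gap through decoy actions that cannot be exploited, and hide a hard instance among the other actions.

All losses take values $\pm\sigma$. For two such laws with means $\mu$ and $\mu'$, the $\chi^2$ bound gives
$$\mathrm{KL}(\mu\,\|\,\mu')\le\frac{(\mu-\mu')^2}{\sigma^2-\mu'^2}. \tag{8}$$
We also use a standard multiplicative change of measure (cf. Foster et al., 2021). If $0\le N\le n$, then
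$$\mathbf E_PN\le2\mathbf E_{P'}N+2n\min\{\mathrm{KL}(P\|P'),\mathrm{KL}(P'\|P)\}. \tag{9}$$
Indeed, the densities satisfy $p\le2p'+2(\sqrt p-\sqrt{p'})^2$, and $\int(\sqrt p-\sqrt{p'})^2$ is at most either divergence.

**Construction.** Put
$$K=\lfloor d/2\rfloor,\qquad\kappa=\frac{1500\Delta^2}{\sigma^2},\qquad n=\Big\lfloor\frac K{8\kappa}\Big\rfloor=\Theta\Big(\frac{d\sigma^2}{\Delta^2}\Big).$$
Call $e_1,\dots,e_K$ *candidates* and $e_{K+1},\dots,e_{2K}$ *decoys*. Draw a candidate $a^*$ uniformly.

The *hard phase* has at most $S-1$ segments. In each of them, an independent uniformly chosen decoy has mean $-2\Delta$, and the other decoys have mean $31\Delta$. The action $a^*$ has mean $-\varepsilon$, and all remaining actions have mean zero. After the hard phase, $\ell_t=-\Delta a^*$.

- For (a), each segment has $n$ rounds. Put $T_0=(S-1)n$ and $\varepsilon=\Delta/\sqrt{S-1}$.
- For (b), a segment ends after its $n$-th play of a decoy, and the hard phase is cut off at $T_0=(S-1)^2n$. Put $\varepsilon=\Delta/(S-1)$.

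In both cases $T_0\le T$, $\|\ell_t\|_2\le1$, every gap is at least $\Delta$, and $\varepsilon^2T_0=\Delta^2n$.

**Decoys are unprofitable.** Fix a segment, and condition on $a^*$ and the earlier history. Let $N_g$ count the plays of decoy $g$ in the segment, and put $N=\sum_gN_g\le n$. Let $P_g$ be the law of the segment when $g$ is the good decoy. Let $Q$ be its law when all decoys have mean $31\Delta$. By (8) and the chain rule, $\mathrm{KL}(Q\|P_g)\le\kappa\mathbf E_QN_g$.

Put $N^+=\frac1K\sum_g\mathbf E_{P_g}N_g$ and $N^-=\frac1K\sum_g\mathbf E_{P_g}(N-N_g)$. Averaging (9) over $g$ gives
$$N^+\le\frac{2+2n\kappa}K\mathbf E_QN\le\frac54\mathbf E_QN,\qquad\Big(1-\frac1K\Big)\mathbf E_QN\le2N^-+\frac14\mathbf E_QN .$$
Thus $N^+\le10N^-$. The expected loss from decoys in the segment is
$$31\Delta N^--2\Delta N^+\ge\Delta(N^++N^-).$$

**Conclusion.** Let $\tau$ be the length of the hard phase. Let $N^*$ and $N^{\rm dec}$ count the plays of $a^*$ and of decoys during it. Later rounds add nonnegative regret against $a^*$. So the regret, averaged over the construction, is at least
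$$\mathbf E\big[\varepsilon(\tau-N^*)+\Delta N^{\rm dec}\big]\ge\varepsilon\,\mathbf E[T_0-N^*].$$
The inequality holds because $\tau<T_0$ occurs only in case (b), and then $\Delta N^{\rm dec}=\varepsilon T_0$.

Finally, compare with the hard phase in which all candidates have mean zero, as in Auer et al. (2002). Pinsker's inequality, (8) and Jensen's inequality give
$$\mathbf EN^*\le\frac{T_0}K+T_0\sqrt{\frac{2\varepsilon^2T_0}{3K\sigma^2}}\le\frac23T_0 .$$
Some realization of the construction therefore has regret at least $\varepsilon T_0/3$. This is $\Delta n\sqrt{S-1}/3$ in case (a) and $\Delta n(S-1)/3$ in case (b). ∎

## D Proof of Theorem 6

### D.1 Lower bound

Let $T$ be large, let losses take values $\pm1$, and let $R$ be the algorithm's worst-case regret. Put $\tau=\lfloor\sqrt T\rfloor$ and $\varepsilon=(9\tau\log T)^{-1/2}$.

Under the law $Q$ with $\ell_t=(0,1/4)$ throughout, $e_2$ is played at most $4R$ times in expectation. There are at least $T/(2\tau)$ disjoint windows of length $\tau$. So for some window $W$, the event $F$ that $e_2$ is played in $W$ has $Q(F)\le8R\tau/T$. Let $P_\pm$ agree with $Q$ outside $W$ and have $\ell_t=(\pm\varepsilon,-1/4)$ in $W$. Both belong to the class.

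Stop just before the feedback from the first play of $e_2$ in $W$, or at the end of $W$ if there is none. The log-likelihood ratio of $P_\pm$ to $Q$ is then a sum of at most $\tau$ terms. Under $P_\pm$, each has conditional mean at most $\varepsilon^2$ and range at most $3\varepsilon$. By the Azuma–Hoeffding inequality, the sum exceeds 1 with probability at most $1/T$. Hence
$$P_\pm(F)\le3Q(F)+1/T .$$

By (8), $\mathrm{KL}(P_+\|P_-)\le1/2$, so their total variation distance is at most $1/2$. Let $N$ count the plays of $e_1$ in $W$. Add the regret against $0$ under $P_+$ to the regret against $e_1$ under $P_-$. Rounds outside $W$ contribute nonnegative amounts, so
$$2R\ge\varepsilon\big(\mathbf E_+N+\tau-\mathbf E_-N\big)-\frac\tau4\big(P_+(F)+P_-(F)\big)\ge\frac{\varepsilon\tau}2-12R-\frac12 .$$
Thus $R\ge(\varepsilon\tau-1)/28=\Omega(T^{1/4}/\sqrt{\log T})$. ∎

### D.2 Upper bound

Here constants may depend on $K=|\mathcal A|$, $S$ and $\Delta$, and we may assume $\Delta\le1$.

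**Algorithm.** Split time into *frames* of $n$ rounds, where $n$ is the least multiple of $K!$ above $144K\log T/\Delta^2$. An incomplete last frame costs $O(n)$ and is ignored. There are two kinds of frame.

- A *survey* plays all actions equally often. It returns those whose empirical mean is within $\Delta/2$ of the smallest.
- An *ordinary* frame plays the actions of a current set $U$ equally often.

An epoch starts with a survey, which defines $U$. Its $h$-th frame is a survey with probability
$$\min\Big\{1,\ T^{-3/4}+\frac{64S\log T}{\Delta h}\Big\}.$$
The epoch ends when a survey returns a set other than $U$. It also ends when, over its ordinary frames in some interval of time, the total losses of two actions of $U$ differ by more than $6\sqrt{N\log T}$. Here $N$ is the number of plays of each action in those frames.

**Good event.** By the Azuma–Hoeffding inequality and union bounds, the following hold with probability $1-O(1/T)$.

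- Each noise sum used by the algorithm has absolute value at most $3\sqrt{N\log T}$, where $N$ is its number of terms.
- In an epoch of $h$ frames, every run of ordinary frames has length at most $\Delta h/(16S)$.

The complement contributes $O(1)$ regret, so we work on this event.

Call a frame *clean* if it lies in one segment. At most $S$ frames are not clean. A clean survey returns exactly the optimal set. An epoch cannot end while it lies in one segment, so there are at most $S$ epochs. Surveys and unclean frames therefore take $O(T^{1/4}+\log^3T)$ rounds in expectation.

Fix a comparator $a$. Call a clean ordinary frame *right* if $U$ is the optimal set, and *wrong* otherwise. Let $Z$ count the right frames with $a\notin U$. Right frames contribute regret at most $-\Delta nZ$.

**Wrong frames with $a\notin U$.** The wrong frames in one epoch and one segment form a run, since a clean survey among them would end the epoch. An epoch of $h$ frames thus has at most $\Delta h/16$ wrong frames, which cost at most $\Delta nh/8$. At least $15h/16$ of its frames are right, surveys or unclean. The total expected cost is at most $\Delta n\mathbf EZ/2+O(T^{1/4}+\log^3T)$.

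**Wrong frames with $a\in U$.** Consider these frames within one epoch and one segment, omitting the last. Suppose that each action of $U$ is played $N$ times in them. The epoch did not end, so
$$N|\langle\ell_t,a'-a\rangle|\le12\sqrt{N\log T}\qquad\text{for all }a'\in U .$$
If $a$ is optimal in the segment, each difference is zero or at least $\Delta$, and the cost is $O(\log T)$. Otherwise the cost is $O(\sqrt\tau\log T)$, where $\tau$ is the number of clean frames in the segment.

**Negative regret.** Consider a segment with $\tau\ge2$ in which $a$ is suboptimal. With probability $\Omega(\min\{1,\tau T^{-3/4}\})$, a survey occurs in the first half of its clean frames. Every later clean frame of the segment is then a survey or is counted by $Z$.

Use the remaining term $-\Delta n\mathbf EZ/2$, and charge the surveys once more. The net contribution of the segment is at most
$$O(\sqrt\tau\log T)-\Omega\big(\tau\min\{1,\tau T^{-3/4}\}\log T\big).$$
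For large $T$, this is negative once $\tau$ exceeds a constant multiple of $\sqrt T$. Otherwise it is $O(T^{1/4}\log T)$. Summing over the at most $S$ segments completes the proof. ∎
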